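\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The twilight zone as a phase transition\\
in multiple-hidden i.i.d.\ models with heavy-tailed gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequences are said to be in the twilight zone when they are too distant for their homology to be recognized. In practice, multiple alignments see further into this zone than pairwise ones. We prove a sharp version of this picture. The sequences are the leaves of a star tree with equal branches, and only the starting point of their homologous region is marked. Substitutions follow a reversible Markov chain for a time $t$. The indel law is fixed and has a finite moment of some positive order.

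There are two critical distances $t_2\le t_*/2$ in $[0,\infty]$. Below $t_2$, two sequences suffice to detect homology, to recover a positive fraction of the true alignment, and to estimate $t$ consistently when the other parameters and the ancestral length are known. Above $t_2$, the law of two infinite homologous sequences is equivalent to that of independent ones, and all three tasks are impossible. Between $t_2$ and $t_*$ they are possible with finitely many sequences. Above $t_*$ no fixed number of sequences suffices.

We determine exactly when each threshold is finite. Both are infinite if gaps have finite mean. For Zipf gap lengths they are finite if and only if the exponent is below $2$, a range that contains the empirical value $1.7$. If such gaps open with probability $\lambda\le 1/2$, the transition for $k$ sequences lies within a constant of $(4\gamma)^{-1}\log(\min(k,1/\lambda)/\lambda)$, where $\gamma$ is the spectral gap of the substitution chain. As $\lambda\to0$, multiple alignment thus doubles the reach of pairwise alignment, and does no more.
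\end{abstract}

\section{Introduction}

An alignment is useful only if the sequences still carry a trace of their common origin. \citet{Doolittle} called \emph{twilight zone} the range of divergence in which pairwise comparison stops being reliable. \citet{Rost97,Rost99} described a further \emph{midnight zone}, in which related proteins look no more alike than random ones. Methods that use many sequences detect far more remote homologues than pairwise methods \citep{Park}. These are observations about particular algorithms and finite sequences, and substitutions alone give no such barrier: without gaps, long enough sequences reveal their homology at any distance. Is there a distance beyond which every method fails, however long the sequences? If so, how far can additional sequences push it back?

Statistical alignment, which began with the TKF91 model \citep{TKF}, gives these questions a precise meaning. \citet{AGM} introduced Information divergence rates for pair hidden Markov models. \citet{AG} described the homology structure of $k$ sequences as a hidden i.i.d.\ process and proved that the rates exist in this \emph{multiple-hidden i.i.d.} model. She showed that they are positive at parameters with a wrong letter distribution. Their positivity at other wrong parameters, called the divergence property, was examined by simulation.

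For fixed scoring schemes, \citet{HL} predicted a detection threshold from an analogy with directed polymers. \citet{LR} recover alignments at large distance when the phylogeny is densely sampled. In information theory, \citet{JP} proved that a uniform binary sequence and its image under i.i.d.\ deletions always have a positive mutual information rate. \citet{Sun} found the order of this rate and allowed substitutions. So i.i.d.\ deletions create no barrier.

Observed gap lengths, however, are well fitted by Zipf laws with exponent about $1.7$ \citep{BCG,Cartwright}. Such laws have infinite mean. We treat all indel laws with a finite moment of some positive order, on a star tree with equal branches, when only the start of the homologous region is marked. We prove that pairs of sequences have a sharp threshold $t_2$, and that families of unrestricted size have a sharp threshold $t_*\ge 2t_2$. Below a threshold, the information grows linearly with the length. Above it, even infinite sequences carry only a finite amount. Both thresholds are finite for Zipf exponents below $2$ and infinite for TKF91.

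The main difficulty is to exclude an intermediate range of distances with unbounded but sublinear information. The likelihood of two sequences is the partition function of a directed polymer. For polymers in an i.i.d.\ environment, the corresponding statement is the theorem of \citet{JL1,JL2} that the critical points for strong and very strong disorder coincide. It does not apply here, because the $N^2$ weights in a square of side $N$ are functions of only $2N$ letters. We keep their reduction to the largest point-to-point partition function, and their size-biasing argument. Their localization step, which goes back to \citet{CH}, is replaced by a square function inequality that uses the martingale structure of each sequence separately (Lemma~\ref{lem:square}). For a single sequence driven by a hidden renewal process, square summability criteria like those of Theorem~\ref{thm:finite} go back to \citet{HK} and \citet{LPP}.

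Section 2 presents the evolution model. Section 3 introduces the likelihoods and says what it means for homology to be visible or lost.

Section 4 establishes the two thresholds and the criteria for their finiteness.

Section 5 shows that, on an arbitrary tree, a branch longer than $t_*$ cannot be placed consistently.

Section 6 locates the transition for every number of sequences when gaps are rare. A discussion closes the paper.

\section{Motivation: gap lengths and the homology structure}

\subsection{Models of sequence evolution}

Let $\mathcal A$ be a finite alphabet with at least two letters. Substitutions follow an irreducible and reversible continuous time Markov chain on $\mathcal A$, with transition matrices $p_t$, stationary law $\nu$ and spectral gap $\gamma$. We put $p_\infty(x,\cdot)=\nu$.

Indels along a branch are described by the law $\omega$ of a pair $(\delta,a)\in\{0,1\}\times\N$. An ancestral letter survives if $\delta=1$, and $a$ letters are inserted to its right. It leaves $\zeta=\delta+a$ letters in all. We keep $\omega$ fixed while $t$ varies, so $t$ measures the amount of substitution. The following assumption is in force throughout.

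\begin{assumption}\label{ass}
$\omega(\delta=1)>0$, and $\E\zeta^\eta<\infty$ for some $\eta\in(0,1]$.
\end{assumption}

It replaces the condition $\E\zeta=1$ of \citet{AG}. We call $\omega$ a \emph{Zipf law of exponent} $\alpha>1$ if $m^{\alpha}\omega(\zeta=m)$ lies between two positive constants for all large $m$. The moment condition then holds for $\eta<\alpha-1$.

\subsection{The homology structure on a star tree}

The root $R_1R_2\cdots$ is i.i.d.\ with law $\nu$. Given the root, draw independent letters $V_l^i$ from $p_t(R_l,\cdot)$, for $l\ge1$ and $1\le i\le k$. Independently, draw i.i.d.\ pairs $(\delta_l^i,a_l^i)$ from $\omega$. For $l=1,2,\dots$ in turn, leaf $X^i$ receives $V_l^i$ if $\delta^i_l=1$, followed by $a_l^i$ independent letters of law $\nu$.

The columns $\varepsilon_l=(\delta_l^i,a_l^i)_{i\le k}$ form the \emph{homology structure}. They define a random walk on $\N^k$ by
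\[
Z_n^i=\sum_{l\le n}(\delta_l^i+a_l^i).
\]
Two positions are \emph{homologous} if they carry surviving letters of the same column. We call $Z^1_n-Z^2_n$ the \emph{offset walk}.

\section{The multiple-hidden i.i.d.\ model on a star tree}

The proofs also involve pairs of sequences that play different roles, so we set up the notation more generally. Sequence $i$ has its own finite alphabet and a positive letter law $f_i$. The columns are i.i.d.\ with a law $\pi$ such that $\pi(\delta^1=\dots=\delta^k=1)>0$ and $\E|Z_1|^\eta<\infty$, where $|\cdot|$ is the $\ell^1$ norm. A column with $J=\{i:\delta^i=1\}$ emits one letter in each sequence of $J$, from a positive law $h_J$ with marginals $f_i$. Inserted letters are independent, with laws $f_i$. Put
\[
g_J=h_J\Big/\bigotimes_{i\in J}f_i ,
\]
so that $g_J=1$ if $|J|\le1$. Let $g_{\min}\le1\le g_{\max}$ be the extreme values of these functions.

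The star tree is one instance. Another is the \emph{ancestor--leaf model}, whose two sequences are the root (with $\delta=1$ and $a=0$ in every column) and one leaf.

\subsection{Observations and likelihoods}

For $n\le\infty$, let $\PP^n$ be the law under which the first $n$ columns are emitted and each sequence is then continued with independent letters of law $f_i$. We observe the $k$ infinite sequences. They share a homologous region of ancestral length $n$, whose start is marked and whose end is not. Let $\QQ$ be the law of $k$ independent i.i.d.\ sequences. Comparisons between these laws refer to the observed sequences. We write $\PP^n_t$ when $t$ matters. The symbols $H$, $\KL$ and $\MI$ denote entropy, Kullback--Leibler divergence and mutual information.

Fix the sequences, and let $\bE$ be the average over an auxiliary homology structure. Let $\Gamma_n$ be the product, over its first $n$ columns, of $g_J$ evaluated at the letters that the column aligns. Define
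\[
\pi_n(z)=\bE[1_{Z_n=z}],\qquad W_n(z)=\bE[\Gamma_n1_{Z_n=z}],\qquad
\Lambda_n(z)=\frac{W_n(z)}{\pi_n(z)},\qquad L_n=\sum_zW_n(z).
\]
Then $L_n=d\PP^n/d\QQ$. When $\pi_n(z)>0$, $\Lambda_n(z)$ is the likelihood ratio given $Z_n=z$, and it lies in $[g_{\min}^n,g_{\max}^n]$. For $y\le z$ coordinatewise, $W_n(y,z)$ and $\Lambda_n(y,z)$ denote $W_n(z-y)$ and $\Lambda_n(z-y)$ computed from the letters after position $y$.

Outside $\bE$, the letter $Z$ denotes the true walk. Up to a term that depends only on the $f_i$ and the letters, $\log W_n(Z_n)$ is the log-likelihood $\ell_n$ of \citet{AG}. Restricting the auxiliary walk to pass through $Z_n$ at time $n$ gives
\begin{equation}\label{eq:super}
W_{n+m}(Z_{n+m})\ge W_n(Z_n)\,W_m(Z_n,Z_{n+m}).
\end{equation}
By superadditivity, her Information divergence rate
\[
D^*(t|t_0)=\lim_n\frac1n\,\E_{t_0}\log\frac{W_n^{t_0}(Z_n)}{W_n^{t}(Z_n)}
\]
exists on the star tree, also when $\E\zeta=\infty$.

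\subsection{Visible and lost homology}

An \emph{alignment procedure} reads all the sequences and lists at most $n$ pairs, each made of a position in the first sequence and a position in the second. It may be randomized and may use the true parameters. Let $A_n$ be the supremum, over procedures, of the expected number under $\PP^n$ of listed pairs that are homologous.

\begin{defi}
On the star tree, homology is \emph{visible} at $t_0$ if:
\begin{itemize}
\item[(a)] $\PP^\infty_{t_0}$ and $\QQ$ are singular, and $\PP_{t_0}^n$ can be tested against $\QQ$ with both error probabilities exponentially small in $n$;
\item[(b)] $D^*(t|t_0)>0$ for all $t\in(0,\infty]\setminus\{t_0\}$, and for any $t_{\min}\in(0,t_0]$ every maximizer of $t\mapsto L_n^t$ on $[t_{\min},\infty]$ converges to $t_0$ in $\PP^n_{t_0}$-probability;
\item[(c)] $\liminf_n A_n/n>0$.
\end{itemize}
\end{defi}

\begin{defi}
In any of the models above, homology is \emph{lost} if:
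\begin{itemize}
\item[(a)] $\PP^\infty$ is equivalent to $\QQ$, $\KL(\PP^\infty\|\QQ)<\infty$, and $\PP^n\to\PP^\infty$ in total variation;
\item[(b)] $A_n=o(n)$.
\end{itemize}
\end{defi}

Suppose that homology is lost at two values of $(\omega,t)$. The two sequences of laws $\PP^n$ then converge to limits equivalent to $\QQ$. No sequence of tests can separate them from each other, or from $\QQ$, with both errors tending to zero. In particular, no estimator of $(\omega,t)$ is consistent at both values, and the same holds for $t$ alone if the two distances differ.

\section{Information divergence rates and critical distances}

\subsection{Definition of the critical distances}

Let $B_n=\E\log\Lambda_n(Z_n)$. This is the Kullback--Leibler divergence between the law of the $k$ words emitted by $n$ columns and their law when all letters are independent. Define
\[
I=\lim_n B_n/n .
\]
We write $I_k(t)$ for this rate on the star tree and $I_*(t)$ in the ancestor--leaf model. Thus $I_k(t)=D^*(\infty|t)$.

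\begin{lemma}\label{lem:rate}
\begin{itemize}
\item[i)] The limit exists, $H(Z_n)=O(\log n)$, and
\begin{equation}\label{eq:finite}
nI\le B_n\le nI+H(Z_n),\qquad \KL(\PP^n\|\QQ)\le B_n .
\end{equation}
\item[ii)] $I_k$ and $I_*$ are continuous and non-increasing on $(0,\infty]$. For each $s>0$ there is $c_s>0$ such that $I_k(t+s)\le(1-c_s)I_k(t)$.
\item[iii)] $kI_*(t)-H(\nu)\le I_k(t)\le I_{k+1}(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
i) For an integer variable $\xi$, comparison with the law proportional to $(1+|m|)^{-2}$ and Jensen's inequality give
\begin{equation}\label{eq:entropy}
H(\xi)\le 1+\frac2\eta\log(1+\E|\xi|^\eta).
\end{equation}
Since $\E|Z_n|^\eta\le n\E|Z_1|^\eta$, we get $H(Z_n)=O(\log n)$. The words emitted by $n+m$ columns are concatenations of independent words, so $B_n$ is subadditive by the data processing inequality. By \eqref{eq:super}, $B_n-H(Z_n)=\E\log W_n(Z_n)$ is superadditive. Fekete's lemma gives the limit and the bounds on $B_n$. Appending independent letters to the words gives the last inequality.

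ii) By \eqref{eq:finite}, each rate is a uniform limit of continuous functions. Applying $p_s$ to every letter of every leaf turns distance $t$ into $t+s$, so the rates are non-increasing.

Let $c_s=\min_{x,y}p_s(x,y)/\nu(y)$. Then $p_s$ redraws a letter from $\nu$ with probability $c_s$, and otherwise applies a kernel that preserves $\nu$. Condition on $Z_n$ and enumerate the emitted letters as $x_1,x_2,\dots$. By convexity, the divergence after applying $p_s$ is at most the mean divergence of $(x_j)_{j\in F}$ from $\nu^{\otimes F}$, where $F$ is the set of letters not redrawn. By the chain rule and convexity, the latter divergence is at most
\[
\sum_{j\in F}\E\,\KL\big(\mathrm{law}(x_j\mid x_1,\dots,x_{j-1})\,\|\,\nu\big).
\]
Averaging over $F$ and $Z_n$ gives $B_n(t+s)\le(1-c_s)B_n(t)$.

iii) Let $B_n^*$ refer to the ancestor--leaf model. The leaves are independent given the root, so
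\[
kB_n^*=B_n+\MI\big(R_{1:n};\,(X^i_{1:Z_n^i})_{i\le k}\big)\le B_n+nH(\nu).
\]
Finally, discarding a leaf cannot increase $B_n$.
\end{proof}

\begin{defi}
With $\sup\emptyset=0$ and $\inf\emptyset=\infty$, let
\[
t_k=\sup\{t>0:I_k(t)>0\},\qquad t_*=\sup\{t>0:I_*(t)>0\},
\]
and let $\bar t_k$ be the infimum of the distances at which homology is lost for $k$ leaves.
\end{defi}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, the following holds on the star tree with equal branches.
\begin{itemize}
\item[i)] For every $k\ge2$, homology is visible for $0<t<t_k$ and lost for $t>\bar t_k$. Moreover $t_k\le\bar t_k\le t_*$.
\item[ii)] $t_2=\bar t_2\le t_*/2$.
\item[iii)] The sequence $t_k$ is non-decreasing and tends to $t_*$. For $t<t_*$, homology is visible as soon as $k>H(\nu)/I_*(t)$.
\item[iv)] If $0<t_*<\infty$, then $\bar t_k<t_*$ for every $k$.
\end{itemize}
\end{thm}

The interval $(t_2,t_*)$ is a twilight zone. No pair of sequences can be aligned on its own there, but the same pair can be partly aligned with the help of finitely many other leaves. The number needed tends to infinity as $t$ approaches a finite $t_*$. The interval $(t_*,\infty)$ is a midnight zone. Since $D^*(\infty|t_0)=I_k(t_0)$, the divergence property in $t$ holds at $t_0$ if and only if $t_0<t_k$.

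\begin{thm}\label{thm:finite}
Under Assumption~\ref{ass}:
\begin{itemize}
\item[i)] $t_*<\infty$ if and only if the offset walk is transient.
\item[ii)] $t_2<\infty$ if and only if the Green function of $(Z^1_n,Z^2_n)$ is square summable.
\item[iii)] If $\E\zeta<\infty$, all the critical distances are infinite. For a Zipf law of exponent $\alpha$, they are all finite if $\alpha<2$ and all infinite if $\alpha\ge2$.
\end{itemize}
\end{thm}

Both theorems are proved in Section~\ref{sec:proofs}. Section~\ref{sec:rare} shows that $0<t_2<t_*<\infty$ when Zipf gaps with $\alpha<2$ are rare enough.

\subsection{Divergence properties at a positive rate}

\begin{prop}\label{prop:visible}
If $I_k(t_0)>0$, then homology is visible at $t_0$ for $k$ leaves.
\end{prop}

\begin{proof}
We first show that for all $t\in(0,\infty]$ and $\sigma>0$ there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:conc}
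\PP_t^n\big(|\log L_n^t-nI_k(t)|>\sigma n\big)\le e^{-cn}.
\end{equation}
Write $I=I_k(t)$. Choose $\ell$ with $H(Z_\ell)\le\sigma\ell/4$ and put $m=\lfloor n/\ell\rfloor$. We have
\[
L_n\ge g_{\min}^\ell\prod_{b=1}^mW_\ell(Z_{(b-1)\ell},Z_{b\ell}).
\]
The logarithms of the factors are i.i.d., with mean at least $\ell(I-\sigma/4)$ by \eqref{eq:finite}. They have a finite negative exponential moment. Indeed $W_\ell(z)\ge g_{\min}^\ell\pi_\ell(z)$, and for small $\beta>0$ H\"older's inequality gives
\[
\sum_z\pi_\ell(z)^{1-\beta}\le\big(\E(1+|Z_\ell|)^\eta\big)^{1-\beta}
\Big(\sum_{z\in\N^k}(1+|z|)^{-\eta(1-\beta)/\beta}\Big)^{\beta}<\infty .
\]
Chernoff's bound gives the lower tail in \eqref{eq:conc}. This argument applies under $\PP_t^\infty$ as well.

Let $L'$ be the likelihood ratio given $Z_\ell,Z_{2\ell},\dots,Z_{m\ell}$. Then $L'\le g_{\max}^\ell\prod_b\Lambda_\ell(Z_{(b-1)\ell},Z_{b\ell})$. The logarithms of these factors are bounded and i.i.d., with mean $B_\ell\le\ell(I+\sigma/4)$. Hence the first term on the right of
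\[
\PP_t^n\big(L_n>e^{n(I+\sigma)}\big)\le\PP_t^n\big(L'>e^{n(I+\sigma/2)}\big)
+e^{n(I+\sigma/2)}\,\QQ\big(L_n>e^{n(I+\sigma)}\big)
\]
is exponentially small. So is the second, because $\E_\QQ L_n=1$. This proves \eqref{eq:conc}. From now on $I=I_k(t_0)$.

\medskip
(a) The event $\{L_n^{t_0}\ge e^{nI/2}\}$ has $\QQ$-probability at most $e^{-nI/2}$. Its complement has exponentially small probability under both $\PP^n_{t_0}$ and $\PP^\infty_{t_0}$.

\medskip
(b) Let $t\ne t_0$. By Lemma~\ref{lem:rate}, $\Delta=|I_k(t)-I|$ is positive. Let $c$ be given by \eqref{eq:conc} for $t$ and $\Delta/2$, and take $0<\sigma<\min(\Delta/4,c/2)$. The event
\[
F=\big\{e^{n(I-\sigma)}<L_n^t\le e^{n(I+2\sigma)},\ L_n^{t_0}\le e^{n(I+\sigma)}\big\}
\]
satisfies $\PP_{t_0}^n(F)\le e^{2\sigma n}\PP_t^n(F)\le e^{(2\sigma-c)n}$. Outside $F$, the inequality $L_n^t>e^{n(I-\sigma)}$ forces $L_n^{t_0}>e^{n(I+\sigma)}$ or $L_n^t>e^{\sigma n}L_n^{t_0}$. These events have vanishing $\PP^n_{t_0}$-probability, by \eqref{eq:conc} and Markov's inequality respectively. Thus
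\[
\PP_{t_0}^n\big(L_n^t>e^{n(I-\sigma)}\big)\to0 .
\]
Since $W_n^t(Z_n)\le L_n^t\le g_{\max}^n$, it follows that $D^*(t|t_0)\ge\sigma$.

The functions $t\mapsto n^{-1}\log L_n^t$ are equicontinuous on the compact set $[t_{\min},\infty]$, uniformly in the data, because each $\log g_J$ is continuous there. Fix an open neighborhood of $t_0$. A finite covering of its complement gives $\sigma'>0$ such that, with probability tending to one, $n^{-1}\log L_n^t\le I-\sigma'$ on that whole complement. As $n^{-1}\log L_n^{t_0}\to I$, the maximizers are consistent.

\medskip
(c) Put $\beta=I/(4\log g_{\max})$. Choose $\ell$ with $H(Z_\ell)+1\le\ell I/(8k)$, then $d$ with $\PP(|Z_\ell|>d)<\beta/2$. Put $m=\lfloor n/\ell\rfloor$. A \emph{skeleton} is a chain $0=y_0\le\dots\le y_m$ in $\N^k$. Its $b$-th box consists of positions $y^i_{b-1}+1,\dots,y_b^i$ in each sequence $i$. The box is \emph{small} if $|y_b-y_{b-1}|\le d$. A skeleton is \emph{admissible} if all but at most $\beta m/2$ of its boxes are small and
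\begin{equation}\label{eq:adm}
\prod_b\pi_\ell(y_b-y_{b-1})\ge e^{-m(H(Z_\ell)+1)},\qquad
\prod_b\Lambda_\ell(y_{b-1},y_b)\ge e^{m\ell I/2}.
\end{equation}
By the law of large numbers, the true skeleton $(Z_{b\ell})$ is admissible with probability tending to one. At most $e^{m\ell I/(8k)}$ skeletons satisfy the first condition in \eqref{eq:adm}.

Fix such a skeleton and condition on the true homology structure. Call a box \emph{correct} if it contains two homologous positions. The letters of any other box are independent, so its factor $\Lambda_\ell$ has mean one. The classes of mutually homologous letters, including singletons, are independent, and each meets at most $k$ boxes.

We use the generalized H\"older inequality of \citet{Finner}: if $F_b$ are non-negative functions of independent variables, and each variable enters at most $k$ of them, then $\E\prod_bF_b^{1/k}\le\prod_b(\E F_b)^{1/k}$. If at most $\beta m$ boxes are correct, it gives
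\[
\E\Big[\prod_b\Lambda_\ell(y_{b-1},y_b)^{1/k}\,\Big|\,(\varepsilon_l)\Big]
\le g_{\max}^{\beta m\ell/k}=e^{m\ell I/(4k)} .
\]
The second condition in \eqref{eq:adm} then has conditional probability at most $e^{-m\ell I/(4k)}$. By a union bound, with probability tending to one every admissible skeleton has more than $\beta m$ correct boxes. At least $\beta m/2$ of them are small.

Now choose an admissible skeleton uniformly at random, if there is one. In each small box that meets $X^1$ and $X^2$, list a uniformly chosen pair of positions of these two leaves. The leaves are exchangeable, so
\[
A_n\ge(1-o(1))\,\frac{\beta m}{2\binom k2d^2}. \qedhere
\]
\end{proof}

\subsection{The case of two sequences}

In this subsection the model is any model of Section 3 with two sequences, denoted $X$ and $Y$. A column is a \emph{match} if $\delta^1=\delta^2=1$, which has probability $q>0$. Write
\[
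g=g_{\{1,2\}},\qquad \chi=\E_\QQ\, g(X_1,Y_1)^2-1,\qquad G(z)=\sum_{l\ge0}\pi_l(z).
\]
The function $g$ has mean one in each variable when the other is fixed. Norms $\|\cdot\|_p$ of random variables are taken under $\QQ$, and $\|G\|$ is the $\ell^2$ norm of the Green function.

Take two independent homology structures, both conditioned to start with a match. They have the homologous pair $(1,1)$ in common. Let $r$ be the probability that they have another one in common.

\begin{prop}\label{prop:two}
Suppose either that $(1+\chi)r<1$, or that $(1+\chi)r>1$ and $I=0$. Then homology is lost and $\|G\|<\infty$.
\end{prop}

The proof uses the likelihood with unknown ancestral length, which is the quantity computed by alignment algorithms. Put
\[
W(z)=\frac1{G(0)}\sum_{l\ge0}W_l(z),\qquad S=\Big(\sum_zW(z)^2\Big)^{1/2},\qquad M=\sup_zW(z),
\]
and define $W(y,z)$ by shifting, as before. The factor $G(0)$ accounts for empty columns. Equivalently, $W(z)$ is the $\bE$-expectation of $\Gamma$ at the first visit to $z$, on the event that $z$ is visited. It is a function of $X_{1:z_1}$ and $Y_{1:z_2}$, with $W(0)=1$ and $\E_\QQ W(z)=G(z)/G(0)\le1$. The Markov property of the auxiliary walk gives, for $y\le z$ and $m\ge1$,
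\begin{equation}\label{eq:Wsuper}
W(z)\ge W(y)W(y,z),\qquad W(z)\ge\sum_{y\le z}W(y)W_m(y,z).
\end{equation}
We shall show that $\|S\|_p<\infty$ for some $p>1$. The first lemma starts from an overlap identity known for the deletion channel \citep{JP,Sun}.

\begin{lemma}\label{lem:second}
\begin{itemize}
\item[i)] $\|G\|<\infty$ if and only if $r<1$, and then $r\le1-\|G\|^{-2}$.
\item[ii)] If $(1+\chi)r<1$, then $\|S\|_2<\infty$.
\item[iii)] If $(1+\chi)r>1$, then $\E_\QQ\sum_zW_m(z)^2>1$ for some $m$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix two homology structures. Let $N(m,m')$ be the number of homologous pairs common to the first $m$ columns of one and the first $m'$ of the other. Then
\[
\E_\QQ[\Gamma_m\Gamma'_{m'}]=(1+\chi)^{N(m,m')}.
\]
To see this, compare the last pairs of the two structures. If they coincide, their letters occur in no other factor and contribute $1+\chi$. Otherwise, or if one structure has no pairs left, some last pair contains a letter that occurs in no other factor, and its factor integrates to one. Induct on the number of pairs.

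Put $b(m,m')=\E_\QQ\sum_zW_m(z)W_{m'}(z)$. It is the expectation of $(1+\chi)^{N(m,m')}1_{Z_m=Z'_{m'}}$ over two independent structures. So $q^2b(m,m')$ is the expectation of $(1+\chi)^{N(m,m')}$ on the event that columns $m+1$ and $m'+1$ produce a common pair.

At each common pair, the two structures restart independently from a column conditioned to be a match. The probability of at least $j+1$ common pairs is therefore $r_0r^j$, where $r_0\in[q^2,1]$ is the probability of at least one. Hence
\[
G(0)^2\,\|S\|_2^2=\sum_{m,m'}b(m,m')=\frac{r_0}{q^2}\sum_{j\ge0}\big((1+\chi)r\big)^j .
\]
This proves ii). The same formula with $g=1$ reads $\|G\|^2=r_0q^{-2}/(1-r)$ and proves i).

For iii), let $r_\ell$ be defined like $r$, but require the second common pair to occur within $\ell$ further columns in both structures. Choose $\ell$ with $(1+\chi)r_\ell>1$. The same count gives $\sum_{1\le m,m'\le j\ell}b(m,m')\ge((1+\chi)r_\ell)^j$. For large $j$, one of these $(j\ell)^2$ terms exceeds one. Finally, $b(m,m')^2\le b(m,m)\,b(m',m')$.
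\end{proof}

We use two inequalities of \citet{B66,B73}. If $1<p\le2$, the $d_i$ are finitely many martingale differences for a filtration $(\mathcal F_i)$, and the $e_i$ are deterministic signs, then
\begin{equation}\label{eq:burk}
\Big\|\sum_i d_i\Big\|_p\le C_p\Big\|\sum_i e_id_i\Big\|_p,\qquad
\E\Big|\sum_i d_i\Big|^{p/2}\le C_p\,\E\Big(\sum_i\E[d_i^2|\mathcal F_{i-1}]\Big)^{p/4}.
\end{equation}
For $y=(i,j)$ put $\xi_y=g(X_{i+1},Y_{j+1})-1$. If each of finitely many coefficients $c(i,j)$ depends only on $X_{1:i}$ and $Y_{1:j}$, then
\begin{equation}\label{eq:sq}
\Big\|\sum_yc(y)\xi_y\Big\|_p\le C\Big\|\Big(\sum_yc(y)^2\Big)^{1/2}\Big\|_p .
\end{equation}
Indeed, the sum is a martingale in $i$ when all of $Y$ is revealed first, and a martingale in $j$ when all of $X$ is revealed first. Two applications of the first inequality in \eqref{eq:burk} insert signs $e_ie'_j$. For independent uniform signs these products are orthonormal. Averaging over the signs and using Jensen's inequality gives \eqref{eq:sq}, since $\xi$ is bounded.

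The next lemma is the central step. When the second moment diverges exponentially, the whole square function is controlled by its largest term.

\begin{lemma}\label{lem:square}
If $(1+\chi)r>1$, then for each $p\in(1,2]$ there is $C<\infty$ such that $\|S\|_p\le C\|M\|_p$.
\end{lemma}

\begin{proof}
Let $K_N=\{0,\dots,N-1\}^2$. Let $S_N$ and $M_N$ be defined like $S$ and $M$, with $z$ restricted to $K_N$. Let $\Phi_N$ be the largest row sum or column sum of the array $(W(z))_{z\in K_N}$. These variables are bounded. The constants below do not depend on $N$.

\medskip
\emph{Step 1: line sums.} Let $F_N$ be the $\bE$-expectation of the product of $g(X_i,Y_j)$ over the homologous pairs in $\{1,\dots,N\}^2$. Put $\kappa=qG(0)$. On the event that $y+(1,1)$ is homologous, the product over earlier pairs has expectation $q\sum_lW_l(y)=\kappa W(y)$. Telescoping along the chain of homologous pairs therefore gives
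\[
F_N=1+\kappa\sum_{y\in K_N}W(y)\xi_y .
\]
By \eqref{eq:sq} and $S_N\ge1$, we have $\|F_N\|_p\le C\|S_N\|_p$.

Integrating out the letters of $X$ after position $i$ removes the factors that contain them. As $j$ varies, the events that $(i+1,j+1)$ is homologous are disjoint. Hence, for $i<N$,
\[
\E_\QQ[F_N\mid X_{1:i},Y]\ge\kappa\sum_{j<N}W(i,j).
\]
The same holds with the sequences exchanged. Doob's inequality yields
\begin{equation}\label{eq:lines}
\|\Phi_N\|_p\le C\|S_N\|_p .
\end{equation}

\medskip
\emph{Step 2: growth of the squares.} By Lemma~\ref{lem:second}, there are $m$ and $d\ge1$ such that
\[
v(y)=\sum_{w\in\{0,\dots,d\}^2}W_m(y,y+w)^2
\]
has $\QQ$-mean $b>1$. The variable $v(i,j)$ is a fixed bounded function of $X_{i+1:i+d}$ and $Y_{j+1:j+d}$. Square the second inequality of \eqref{eq:Wsuper}, drop the cross terms and sum over $z\in K_N$. For $N>d$ this gives
\[
S_N^2\ge\sum_{y\in K_{N-d}}W(y)^2v(y)=bS_{N-d}^2+T,\qquad
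T=\sum_{y\in K_{N-d}}W(y)^2(v(y)-b).
\]
The sum of $W^2$ along any row or column of $K_N$ is at most $M_N\Phi_N$. So $S_{N-d}^2\ge S_N^2-2dM_N\Phi_N$, and
\begin{equation}\label{eq:growth}
(b-1)S_N^2\le2bd\,M_N\Phi_N+|T| .
\end{equation}

\medskip
\emph{Step 3: the error term.} The variable $\bar v(j)=\E_\QQ[v(i,j)\mid Y]$ does not depend on $i$. Write $T=\sum_iT_i+\sum_jT'_j$, where all indices run from $0$ to $N-d-1$ and
\[
T_i=\sum_jW(i,j)^2\big(v(i,j)-\bar v(j)\big),\qquad
T'_j=\big(\bar v(j)-b\big)\sum_iW(i,j)^2 .
\]
Let $\mathcal F_i$ be generated by $X_{1:i}$ and $Y$. Then $T_i$ is $\mathcal F_{i+d}$-measurable and $\E_\QQ[T_i|\mathcal F_i]=0$. Also $|T_i|\le C\sum_jW(i,j)^2$, and this bound is $\mathcal F_i$-measurable. Splitting the indices $i$ by their residue modulo $d$ gives $d$ martingales. The sum of the conditional variances of each is at most
\[
C\sum_i\Big(\sum_jW(i,j)^2\Big)^2\le CM_N\Phi_NS_N^2 .
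\]
The $T'_j$ are treated in the same way, with the filtration generated by $X$ and $Y_{1:j}$. The second inequality in \eqref{eq:burk} gives
\[
\E_\QQ|T|^{p/2}\le C\,\E_\QQ\big(M_N\Phi_NS_N^2\big)^{p/4}.
\]

\medskip
\emph{Step 4: conclusion.} Raise \eqref{eq:growth} to the power $p/2$ and take expectations. By H\"older's inequality, \eqref{eq:lines} and $M_N\le S_N$,
\begin{align*}
\|S_N\|_p^p&\le C\big(\|M_N\|_p\|\Phi_N\|_p\big)^{p/2}
+C\big(\|M_N\|_p\|\Phi_N\|_p\|S_N\|_p^2\big)^{p/4}\\
&\le C\,\|M_N\|_p^{p/4}\,\|S_N\|_p^{3p/4}.
\end{align*}
Thus $\|S_N\|_p\le C\|M_N\|_p$. Let $N\to\infty$.
\end{proof}

It remains to bound $M$. We adapt the size-biasing argument of \citet[Section 4]{JL2}.

\begin{lemma}\label{lem:max}
If $I=0$, there is $\sigma>0$ such that $\QQ(M>u)\le u^{-1-\sigma}$ for all $u>1$.
\end{lemma}

\begin{proof}
Let $\psi(u)=\PP^\infty(\sup_lW(Z_l)>u)$. Let $F_z$ be the event that $z$ is a minimal element of $\{y:W(y)>u\}$ for the coordinatewise order. It depends only on the letters up to $z$. The points visited by $Z$ form a chain, so at most one of them is minimal. Therefore
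\[
\QQ(M>u)\le\frac1u\sum_z\E_\QQ[W(z)1_{F_z}]
=\frac1u\sum_z\PP^\infty(Z\text{ visits }z,\ F_z)\le\frac{\psi(u)}u .
\]
By \eqref{eq:finite}, there is $C_0$ with $\KL(\PP^n\|\QQ)\le C_0\log n$ for $n\ge2$. Choose $\sigma$ such that $1/(2\sigma)>C_0+8/\eta$. We claim that $\psi(u)\le u^{-\sigma}$ for all $u>1$.

If not, there are $u>1$ and $m$ with $\PP^\infty(\max_{l\le m}W(Z_l)>u)\ge u^{-\sigma}$. The columns, together with their letters, are i.i.d. The strong Markov property and \eqref{eq:Wsuper} give
\[
\PP^\infty\Big(\max_{l\le jm}W(Z_l)>u^j\Big)\ge u^{-\sigma j},\qquad j\ge1 .
\]
Let $j\to\infty$ and $n=\lceil u^{2\sigma j}\rceil$. The first $n$ columns contain $\lfloor n/(jm)\rfloor$ independent trials of this event, and $\lfloor n/(jm)\rfloor u^{-\sigma j}\to\infty$. Also $\PP^n(|Z_n|>n^{2/\eta})=O(1/n)$ by Markov's inequality. Hence the event
\[
F=\big\{W(y,z)>u^j\text{ for some }y\le z\text{ in }[0,n^{2/\eta}]^2\big\}
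\]
satisfies $\PP^n(F)\to1$. A union bound gives $\QQ(F)=O(n^{8/\eta-1/(2\sigma)})$. Consequently
\[
\KL(\PP^n\|\QQ)\ge\PP^n(F)\log\frac1{\QQ(F)}-\log2
\ge\Big(\frac1{2\sigma}-\frac8\eta-o(1)\Big)\log n,
\]
which contradicts the choice of $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By Lemmas~\ref{lem:second}, \ref{lem:square} and~\ref{lem:max}, $\|S\|_p<\infty$ for some $p\in(1,2]$. Jensen's inequality gives $\|G\|\le G(0)\,\E_\QQ S<\infty$.

(a) For $m<n$, telescoping over the columns gives the absolutely convergent sum
\[
L_n-L_m=q\sum_y\Big(\sum_{m\le l<n}W_l(y)\Big)\xi_y .
\]
By \eqref{eq:sq} and Fatou's lemma,
\[
\|L_n-L_m\|_p\le C\,\Big\|\Big(\sum_y\Big(\sum_{l\ge m}W_l(y)\Big)^2\Big)^{1/2}\Big\|_p .
\]
The right side tends to zero as $m\to\infty$, by dominated convergence with bound $G(0)S$. So $L_n$ converges in $L^p(\QQ)$ to some $L_\infty$. Since $\PP^n\to\PP^\infty$ on cylinder sets, $L_\infty=d\PP^\infty/d\QQ$. This gives convergence in total variation and a finite divergence.

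Take a subsequence $(n_j)$ along which $L_n$ converges almost surely. Changing one letter multiplies $L_n$ by at most $g_{\max}/g_{\min}$. Hence $\{\limsup_jL_{n_j}>0\}$ is a tail event. It has positive probability because $\E_\QQ L_\infty=1$, so it has probability one. The two laws are therefore equivalent.

(b) Fix $\sigma>0$. Since $S<\infty$ almost surely and $|Z_l|\to\infty$, we have $W(Z_l)\to0$ almost surely under $\PP^\infty$. For $l\le n$, the variable $W(Z_l)$ has the same law under $\PP^n$ as under $\PP^\infty$.

Given a procedure, let $\mathcal C$ be the set of $y$ such that $y+(1,1)$ is listed, so $|\mathcal C|\le n$. The expected number of correct pairs is at most $\sum_{l<n}\PP^n(Z_l\in\mathcal C)$. On $\{Z_l=y\}$ the sequences have density $W_l(y)L_{n-l}^{(y)}$ with respect to $\QQ$, where $L^{(y)}$ is computed from the letters after $y$. Separate the cases $W(y)>\sigma^2$ and $L_{n-l}^{(y)}>1/\sigma$ from the rest. The expected number is then at most
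\[
\sum_{l<n}\PP^\infty\big(W(Z_l)>\sigma^2\big)+\sum_{l<n}\PP^{n-l}\big(L_{n-l}>1/\sigma\big)
+\frac{G(0)}\sigma\,\E_\QQ\sum_{y\in\mathcal C}W(y)1_{W(y)\le\sigma^2}.
\]
Uniformly over procedures, this is at most $o(n)+n\sigma^{p-1}\sup_l\|L_l\|_p^p+G(0)\sigma n$. Let $n\to\infty$ and then $\sigma\to0$.
\end{proof}

\subsection{From two sequences to the star tree}\label{sec:proofs}

The next lemma reveals the alignment of all leaves but one.

\begin{lemma}\label{lem:reveal}
On the star tree, let $U_l$ be variables with finitely many values such that the vectors $(U_l,V_l^1,\dots,V_l^k)$ are i.i.d.\ and independent of the indels and inserted letters. Suppose that $(U_l,V_l^1)$ has a positive law, and that $V_l^1$ is independent of $(V_l^2,\dots,V_l^k)$ given $U_l$. If homology is lost in the two-sequence model formed by $U=U_1U_2\cdots$ and $X^1$, then it is lost for the $k$ leaves.
\end{lemma}

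\begin{proof}
The leaves $X^2,\dots,X^k$, with their indel histories, can be generated from $U$ and independent randomness. Equivalence of laws is preserved by Markov kernels. So for $2\le j\le k$, the law of $(X^1,\dots,X^j)$ under $\PP^\infty$ is equivalent to the product of the laws of $X^1$ and $(X^2,\dots,X^j)$. By exchangeability and induction, $\PP^\infty$ is equivalent to $\QQ$. The chain rule gives $\KL(\PP^\infty\|\QQ)\le(k-1)\MI(U;X^1)<\infty$.

Pass from $\PP^n$ to $\PP^\infty$ by extending the homologous region of one leaf at a time. By exchangeability and data processing, each step changes the law in total variation by at most the distance between $\PP^n$ and $\PP^\infty$ in the two-sequence model. That distance tends to zero.

Finally, take an alignment procedure for the leaves. Given $U$ and $X^1$, generate the other leaves and run it. In each listed pair whose position in $X^2$ carries some $V_l^2$, replace that position by $l$. Discard the other pairs. This is a procedure for the two-sequence model with the same number of correct pairs.
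\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applying $p_s$ to each letter of each leaf maps $\PP^n_t$ to $\PP^n_{t+s}$. It preserves $\QQ$ and the homology structure. So if homology is lost at one distance, it is lost at all larger ones. Together with Proposition~\ref{prop:visible}, this proves i) apart from $\bar t_k\le t_*$.

Let $0,-\gamma_1,-\gamma_2,\dots$ be the eigenvalues of the substitution generator. In the ancestor--leaf model, $\chi=\sum_je^{-2\gamma_jt}$. For two leaves, reversibility gives $h(x,y)=\nu(x)p_{2t}(x,y)$ and $\chi=\sum_je^{-4\gamma_jt}$. In both models $r$ does not depend on $t$, so $(1+\chi)r=1$ for at most one distance.

Given $t>t_2$, choose $t'\in(t_2,t)$ other than this distance. By Proposition~\ref{prop:two}, homology is lost at $t'$, and hence at $t$. Thus $\bar t_2=t_2$. In the same way, homology is lost in the ancestor--leaf model for all $t>t_*$.

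Lemma~\ref{lem:reveal} with $U=R$ now gives $\bar t_k\le t_*$. With $k=2$ and $U=V^2$, the two-sequence model of that lemma is the ancestor--leaf model at distance $2t$. Hence $t_2\le t_*/2$. Point iii) follows from i) and Lemma~\ref{lem:rate}.

For iv), let $\mu_x$ be the conditional law of $R_1$ given $(V_1^2,\dots,V_1^k)=x$. Its entries are bounded below, uniformly in $x$ and in $t\in[t_*/2,t_*]$. So there is $s\in(0,t_*)$ such that all the row vectors $\mu_xp_s^{-1}$ are positive probability vectors. Take $t=t_*-s/2$. In each column, draw $x=(V^2,\dots,V^k)$ first, then $U$ from $\mu_xp_s^{-1}$, then $R$ from $p_s(U,\cdot)$, and finally $V^1$ from $p_t(R,\cdot)$. This gives the correct law to $(V^1,\dots,V^k)$, and $U$ has law $\nu p_s^{-1}=\nu$. The pair $(U,X^1)$ is the ancestor--leaf model at distance $t+s>t_*$. By Lemma~\ref{lem:reveal}, $\bar t_k\le t<t_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
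Consider either the two-leaf model or the ancestor--leaf model. If its threshold is finite, Proposition~\ref{prop:two} applies at some larger distance, and $\|G\|<\infty$. Conversely, if $\|G\|<\infty$, then $r<1$. So $(1+\chi)r<1$ for large $t$, and $\KL(\PP^n\|\QQ)$ is bounded by the proof of that proposition. Revealing $Z_n$ increases this divergence by at most $H(Z_n)$, so $B_n=O(\log n)$ and the rate is zero. This proves ii). It also proves i), because in the ancestor--leaf model
\begin{equation}\label{eq:fourier}
\|G\|^2=\sum_{n\ge0}\PP(Z_n^1=Z_n^2)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{dx}{1-|\varphi(x)|^2},
\qquad\varphi(x)=\E e^{ix\zeta},
\end{equation}
where $Z^1$ and $Z^2$ belong to two leaves.

Take a Zipf law with $\alpha<2$, and an atom $m_0$ of $\zeta$. For small $x\neq0$,
\[
1-|\varphi(x)|^2\ge\omega(\zeta=m_0)\ \omega\big(\pi/2\le|x|(\zeta-m_0)\le\pi\big)\ge c|x|^{\alpha-1}.
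\]
Elsewhere on $[-\pi,\pi]\setminus\{0\}$ we have $|\varphi|<1$, since $\zeta$ has two consecutive atoms. So \eqref{eq:fourier} is finite, and so are all the critical distances.

In the remaining cases it suffices to show that the Green function of two leaves is not square summable. We use $\sum_{z\in\mathcal C}G(z)^2\ge G(\mathcal C)^2/|\mathcal C|$.

Suppose $\E\zeta<\infty$, and fix $\sigma>0$. With probability tending to one, $Z_1,\dots,Z_n$ all lie in $\{z_1\le2n\E\zeta,\ |z_1-z_2|\le\sigma n\}$. For large $n$ this set has at most $C\sigma n^2$ points. So $\|G\|^2\ge c/\sigma$ for every $\sigma$. This covers $\alpha>2$.

Suppose $\alpha=2$. For a large constant $C_1$, with probability at least $3/4$ neither coordinate has a jump above $C_1n$ in the first $2n$ steps. The variable $\min(\zeta,C_1n)$ has mean of order $\log n$ and variance $O(n)$. By Kolmogorov's inequality, for large $n$ the points $Z_{n+1},\dots,Z_{2n}$ lie with probability at least $1/2$ in
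\[
\mathcal C_n=\{cn\log n\le z_1\le Cn\log n,\ |z_1-z_2|\le Cn\}.
\]
Thus $\sum_{z\in\mathcal C_n}G(z)^2\ge c'/\log n$. These sets are disjoint along a geometric sequence of $n$ with large ratio, and the resulting series diverges.
\end{proof}

\section{Extension to an arbitrary tree}

Consider any finite rooted tree, with nodes of degree two allowed. The root carries an infinite i.i.d.\ sequence of law $\nu$. Along each edge $e$ the sequence evolves as in Section 2, with a distance $t_e$ and an indel law $\omega_e$ satisfying Assumption~\ref{ass}. The substitution chain is the same on all edges. We observe the infinite sequences at the leaves.

\begin{thm}\label{thm:tree}
Suppose that $t_e>t_*(\omega_e)$ for some edge $e$. Split the leaves into those below $e$ and the others. The joint law of the two groups is equivalent to the product of their laws. Their mutual information has a finite bound that does not depend on the rest of the tree. In particular, two trees that differ only in the node from which $e$ hangs give equivalent laws.
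\end{thm}

So the position of a clade at the end of such a branch cannot be estimated consistently, whatever fixed number of sequences is sampled on either side.

\begin{proof}
Every node carries an i.i.d.\ sequence of law $\nu$. The two ends of $e$ therefore form the ancestor--leaf model. Homology is lost in that model, by the proof of Theorem~\ref{thm:main}. The two groups of leaves are obtained from the two ends of $e$ by independent Markov kernels. These preserve equivalence and do not increase mutual information. Neither group's own law depends on where $e$ is attached.
\end{proof}

\section{The case of rare gaps}\label{sec:rare}

We return to the star tree. Fix an indel law $\omega_1$ with a finite moment of positive order and a transient offset walk, for instance a Zipf law with $\alpha<2$. Define $\omega_\lambda$ as follows. On each branch, each ancestral position is \emph{marked} with probability $\lambda$. A marked position draws $(\delta,a)$ from $\omega_1$, and an unmarked one has $(\delta,a)=(1,0)$.

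\begin{thm}\label{thm:rare}
There is a constant $C$, depending only on $\omega_1$ and the substitution chain, such that for all $\lambda\in(0,1/2]$ and $k\ge2$ the critical distances of $\omega_\lambda$ satisfy
\[
\tau-C\le t_k\le\bar t_k\le\tau+C,\qquad\text{where }\ \tau=\frac1{4\gamma}\log\frac{\min(k,1/\lambda)}{\lambda}.
\]
Consequently $|t_*-(2\gamma)^{-1}\log(1/\lambda)|\le C$, and $t_*/t_2\to2$ as $\lambda\to0$.
\end{thm}

The reach of a family thus grows like $(\log k)/(4\gamma)$ until $k$ is of order $1/\lambda$. All further sequences together add only a bounded amount.

\begin{proof}
No constant below depends on $k$, $\lambda$ or $t$. Put $\rho=e^{-\gamma t}$ and $x(t)=\min(\rho^2,k\rho^4)$. Then $x(\tau)=\lambda$, and $\log x$ decreases at rate at least $2\gamma$. It suffices to prove that homology is lost when $x\le c\lambda$, and that $I_k>0$ when $x\ge C\lambda$. The last assertions then follow from Theorem~\ref{thm:main}.

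\medskip
\emph{Loss of homology.} We apply Lemma~\ref{lem:reveal} with $U=(V^2,\dots,V^k)$, omitting the column index. Let $\varphi_\lambda$ be the characteristic function of $\zeta$ under $\omega_\lambda$. Since $1-\cos(y-y')\le2(1-\cos y)+2(1-\cos y')$,
\[
1-|\varphi_\lambda(y)|^2\ge2\lambda(1-\lambda)\,\E_{\omega_1}\big[1-\cos(y(\zeta-1))\big]
\ge\frac\lambda4\big(1-|\varphi_1(y)|^2\big).
\]
The model $(U,X^1)$ has the same Green function as the ancestor--leaf model. By \eqref{eq:fourier}, $\|G\|^2\le C/\lambda$.

Let $\mu_U$ be the conditional law of $R$ given $U$, and let $d_2(\mu)=\sum_y\mu(y)^2/\nu(y)-1$. The spectral gap gives $d_2(\mu p_t)\le\rho^2d_2(\mu)$. Jensen's and Pinsker's inequalities give $\KL(\mu\|\nu)\le d_2(\mu)\le C\,\KL(\mu\|\nu)$. The $V^i$ are independent given $R$, so
\[
\chi=\E\, d_2(\mu_Up_t)\le C\rho^2\,\MI(R;U)\le C\rho^2\min\big(H(\nu),\,k\,\MI(R;V^1)\big)\le Cx .
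\]
If $x\le c\lambda$ with $c$ small, then $\chi\le\|G\|^{-2}$. Lemma~\ref{lem:second} gives $(1+\chi)r\le1-\|G\|^{-4}<1$, and Proposition~\ref{prop:two} applies.

\medskip
\emph{Positivity of the rate.} Let $\phi$ be an eigenfunction with $p_t\phi=\rho\phi$, of mean $0$ and variance $1$ under $\nu$. The sum $\phi(V^1)+\dots+\phi(V^j)$ has variance at most $j(1+j\rho^2)$. Its covariance with $\phi(V^{j+1})$ is $j\rho^2$. By the inequalities of Pinsker and Cauchy--Schwarz, for $1\le j<k$,
\[
\MI(V^{j+1};V^1,\dots,V^j)\ge c\,\E\Big[\E[\phi(V^{j+1})\mid V^1,\dots,V^j]^2\Big]
\ge\frac{c\,j\rho^4}{1+j\rho^2}\ge\frac{c\,jx}{2k}.
\]
By the chain rule, the divergence $\mathcal K_N$ of $(V^1,\dots,V^N)$ from $\nu^{\otimes N}$ is at least $cxN(N-1)/(4k)$ for $N\le k$.

Take $\ell=\lceil1/\lambda\rceil$. Let $\mathcal U$ be the set of leaves with no mark in the first $\ell$ positions. Each leaf belongs to it independently, with probability $(1-\lambda)^\ell\ge1/8$. Hence $\E\,\mathcal K_{|\mathcal U|}\ge c'kx$. Also $\E|Z_\ell^i-\ell|^\eta\le\ell\lambda\,\E_{\omega_1}|\zeta-1|^\eta\le C$, so \eqref{eq:entropy} gives $H(Z_\ell,\mathcal U)\le Ck$.

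In $W_\ell(Z_\ell)$, keep only the auxiliary structures whose set of unmarked leaves is $\mathcal U$. What remains is the probability of the value of $(Z_\ell,\mathcal U)$, times the likelihood ratio given that value. The expected logarithm of this ratio is a divergence. Discarding the leaves outside $\mathcal U$ can only decrease it, and leaves $\ell$ independent aligned columns. By \eqref{eq:finite},
\[
\ell I_k\ge\E\log W_\ell(Z_\ell)\ge\ell\,\E\,\mathcal K_{|\mathcal U|}-H(Z_\ell,\mathcal U).
\]
Thus $I_k\ge k(c'x-C\lambda)$, which is positive when $x/\lambda$ is large enough.
\end{proof}

\section{Discussion}

In the multiple-hidden i.i.d.\ model, the tail of the gap length law decides whether homology can be lost. With finite mean gaps, as in TKF91, long enough sequences can be partly aligned at every distance. With the Zipf exponents reported for real sequences there is a sharp barrier for pairs. There is a second barrier for families, at the distance where a leaf can no longer be aligned even to its known ancestor.

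An infinite mean is an idealization, but the thresholds remain meaningful for truncated laws. For fixed $n$, the quantity $B_n$ converges as the truncation level grows, and the error term in \eqref{eq:finite} is uniform in that level. So the rates of the truncated models converge to $I_k(t)$. They stay bounded away from zero for $t<t_k$ and tend to zero for $t\ge t_k$.

Several questions remain open. We prove $t_k=\bar t_k$ for $k=2$ and in the limit $k\to\infty$. For other $k$ we have only the bounds of Theorems~\ref{thm:main} and~\ref{thm:rare}. At a positive finite $t_2$ or $t_*$, Proposition~\ref{prop:two} shows that homology is already lost unless $(1+\chi)r=1$, and we do not settle that case. The consistency statement concerns $t$ alone, with $\omega$, the substitution chain and $n$ known. Finally, the impossibility statements leave the end of the homologous region unmarked. If it is marked, the divergence property still fails for $t\ge t_k$, but our bound on the total information is $O(\log n)$ instead of a constant.

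\begin{thebibliography}{99}\small

\bibitem[Arribas-Gil(2009)]{AG}
Arribas-Gil, A. (2009). Parameter estimation in multiple-hidden i.i.d.\ models from biological multiple alignment. arXiv:0909.0639.

\bibitem[Arribas-Gil et al.(2006)]{AGM}
Arribas-Gil, A., Gassiat, E. and Matias, C. (2006). Parameter estimation in pair-hidden Markov models. \emph{Scand. J. Statist.} 33, 651--671.

\bibitem[Benner et al.(1993)]{BCG}
Benner, S. A., Cohen, M. A. and Gonnet, G. H. (1993). Empirical and structural models for insertions and deletions in the divergent evolution of proteins. \emph{J. Mol. Biol.} 229, 1065--1082.

\bibitem[Burkholder(1966)]{B66}
Burkholder, D. L. (1966). Martingale transforms. \emph{Ann. Math. Statist.} 37, 1494--1504.

\bibitem[Burkholder(1973)]{B73}
Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

\bibitem[Carmona and Hu(2006)]{CH}
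Carmona, P. and Hu, Y. (2006). Strong disorder implies strong localization for directed polymers in a random environment. \emph{ALEA} 2, 217--229.

\bibitem[Cartwright(2009)]{Cartwright}
Cartwright, R. A. (2009). Problems and solutions for estimating indel rates and length distributions. \emph{Mol. Biol. Evol.} 26, 473--480.

\bibitem[Doolittle(1986)]{Doolittle}
Doolittle, R. F. (1986). \emph{Of URFs and ORFs}. University Science Books.

\bibitem[Finner(1992)]{Finner}
Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1893--1901.

\bibitem[Harris and Keane(1997)]{HK}
Harris, M. and Keane, M. (1997). Random coin tossing. \emph{Probab. Theory Related Fields} 109, 27--37.

\bibitem[Hwa and L\"assig(1996)]{HL}
Hwa, T. and L\"assig, M. (1996). Similarity detection and localization. \emph{Phys. Rev. Lett.} 76, 2591--2594.

\bibitem[Jeong and Pernice(2026)]{JP}
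Jeong, R. and Pernice, F. (2026). The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234.

\bibitem[Junk and Lacoin(2024)]{JL1}
Junk, S. and Lacoin, H. (2024). Strong disorder and very strong disorder are equivalent for directed polymers. arXiv:2402.02562.

\bibitem[Junk and Lacoin(2025)]{JL2}
Junk, S. and Lacoin, H. (2025). Coincidence of critical points for directed polymers for general environments and random walks. arXiv:2502.04113.

\bibitem[Legried and Roch(2022)]{LR}
Legried, B. and Roch, S. (2022). Pairwise sequence alignment at arbitrarily large evolutionary distance. arXiv:2207.12543.

\bibitem[Levin et al.(2001)]{LPP}
Levin, D. A., Pemantle, R. and Peres, Y. (2001). A phase transition in random coin tossing. \emph{Ann. Probab.} 29, 1637--1669.

\bibitem[Park et al.(1998)]{Park}
Park, J., Karplus, K., Barrett, C., Hughey, R., Haussler, D., Hubbard, T. and Chothia, C. (1998). Sequence comparisons using multiple sequences detect three times as many remote homologues as pairwise methods. \emph{J. Mol. Biol.} 284, 1201--1210.

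\bibitem[Rost(1997)]{Rost97}
Rost, B. (1997). Protein structures sustain evolutionary drift. \emph{Fold. Des.} 2, S19--S24.

\bibitem[Rost(1999)]{Rost99}
Rost, B. (1999). Twilight zone of protein sequence alignments. \emph{Protein Eng.} 12, 85--94.

\bibitem[Sun(2026)]{Sun}
Sun, B. (2026). Cubic information rates for i.i.d.\ inputs at high deletion probabilities. arXiv:2612.17815.

\bibitem[Thorne et al.(1991)]{TKF}
Thorne, J. L., Kishino, H. and Felsenstein, J. (1991). An evolutionary model for maximum likelihood alignment of DNA sequences. \emph{J. Mol. Evol.} 33, 114--124.

\end{thebibliography}
\end{document}
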